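# How fast may the relaxation parameter decrease in SQP methods for linear complementarity constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Liu, Perakis and Sun takes one step on the Scholtes relaxation of a program with linear complementarity constraints and then multiplies the relaxation parameter $\tau$ by a fixed factor. We ask how the speed of this reduction affects the limit. The objective is assumed real analytic, the iterates bounded, and the Hessian approximations bounded and uniformly positive definite. If $\tau_k=\tau_0(k+1)^{-a}$ with $0<a\le1$, a bounded penalty parameter guarantees that feasible limit points are strongly stationary, with no constraint qualification. This is false for every $a>1$ and for the original geometric rule, even under the MPEC-LICQ. We also prove that $O(\tau)$-approximate KKT points of geometrically shrinking relaxations have bounded multipliers whenever their objective values obey a descent inequality. This yields a penalty-free variant of the method whose limit points are all strongly stationary, provided that they satisfy the MPEC-LICQ. No second-order or nondegeneracy condition is needed.

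**Key words:** complementarity constraints, sequential quadratic programming, Scholtes relaxation, strong stationarity, Łojasiewicz inequality

## 1. Introduction

We study the mathematical program with linear complementarity constraints (MPCC)
$$\min f(x,y)\quad\text{s.t.}\quad Cx+Dy\le c,\quad Ax+By=b,\quad Nx+My-w=q,\quad 0\le w\perp y\ge0,\tag{1.1}$$
where $y,w\in\mathbb R^m$. **Throughout the paper $f$ is real analytic.** Write $z=(x,y,w)$ and $h_i(z)=y_iw_i$. Let $\mathcal G$ be the polyhedron defined by the linear constraints together with $y,w\ge0$. The relaxation of Scholtes [17] is
$$\mathcal N(\tau):\qquad\min f(z)\quad\text{s.t.}\quad z\in\mathcal G,\quad h_i(z)\le\tau\quad(i=1,\dots,m).$$

Under the MPEC-LICQ, limits of KKT points of $\mathcal N(\tau)$ are C-stationary [17]. This conclusion has been extended to weaker constraint qualifications [6] and to approximate KKT points [8], and its stability is studied in [11]. However, C-stationary points may have feasible descent directions. The known ways to exclude such limits for this relaxation add a second-order condition and either upper level strict complementarity [17] or asymptotically weak nondegeneracy [13, Lemma 2.6]. Second-order conditions are also used for the elastic mode [2]. Bouligand stationary points can be computed from first-order information by methods that examine active sets or branches of the feasible set [5, 7, 12, 15].

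Liu, Perakis and Sun [13] do not solve the relaxed problems. They take a single SQP step and set $\tau_{k+1}=\delta\tau_k$. Their penalty update does not use multipliers, and their Theorem 5.5(i) asserts that feasible limit points are strongly stationary if the penalty parameter stays bounded. (Numbers refer to the 2003 report.) This raises a question: *can $\tau_k$ decrease so fast that the steps fail to register what the relaxation reveals?*

It can. For an odd integer $r\ge3$, consider
$$\min\ \tfrac12(y-1)^2+\frac{x^{r+1}}{r+1}\quad\text{s.t.}\quad x-w=0,\quad0\le w\perp y\ge0.\tag{1.2}$$
The objective is strictly convex and the MPEC-LICQ holds everywhere. The origin is not Bouligand stationary, since $y$ can be increased. Yet the method of [13] can converge to it from an open set of starting points in $\mathcal G$ with a constant penalty parameter. So the assertion above is false as stated.

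We obtain the following results, for bounded iterates and bounded, uniformly positive definite Hessian approximations.

1. The assertion becomes true, with no constraint qualification, if $\tau_k=\tau_0(k+1)^{-a}$ and $0<a\le1$ (Theorem 5.2). It is false for every $a>1$ (Proposition 6.1).
2. For $O(\tau)$-approximate KKT points of geometrically shrinking relaxations, a first-order descent inequality implies bounded multipliers (Theorem 2.3). It replaces the second-order condition, the nondegeneracy condition and the MPEC-LICQ of [13, Lemma 2.6].
3. The descent inequality can be enforced by linearizing at a point of the hyperbola $y_iw_i=\tau$ and reducing $\tau$ only after a step of length at most $\tau$. If the MPEC-LICQ holds at the limit points, they are then all strongly stationary, and the objective values converge at the rate $O(1/k)$ (Theorem 5.4). This variant has no penalty parameter and tests no multiplier signs.

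To our knowledge, the last result is the first for the Scholtes relaxation that obtains strong stationarity from first-order steps and the MPEC-LICQ without further conditions on the limit.

Several ideas come from elsewhere. Slowly vanishing parameters are known to select limits in convex minimization [3]. The finite length argument is that of Łojasiewicz; see [1, 9]. Lemma 2.2 is in the spirit of the near-critical values of [18] and the characteristic exponents of [10]. Inner approximation goes back to [14], and (1.2) is modelled on an example in [12].

Section 2 treats the relaxation and Section 3 states the two algorithms. Section 4 studies a single step, Section 5 proves global convergence, and Section 6 gives the examples.

We write $\|\cdot\|$ for the Euclidean norm, $N_{\mathcal G}(z)$ for the normal cone of $\mathcal G$, and $V(z,\tau)=\sum_i(h_i(z)-\tau)_+$. The components of a point $p$ that correspond to $y_i,w_i$ are $p_{y,i},p_{w,i}$. A feasible point $\bar z$ is *strongly stationary* if, for some multiplier $\eta\ge0$,
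$$-\nabla f(\bar z)-\sum_i\eta_i\nabla h_i(\bar z)\in N_{\mathcal G}(\bar z).$$
This is equivalent to the definition in [13] and implies Bouligand stationarity. The *MPEC-LICQ* holds at $\bar z$ if the gradients of the equations and active inequalities defining $\mathcal G$ are linearly independent.

## 2. Descent along the inequality relaxation

"Definable" means globally subanalytic. Semialgebraic sets and restrictions of $f$ to balls are definable. We use the following facts [4].

- **(D1)** First-order formulas preserve definability. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable function $u(t)$ either vanishes for all small $t>0$, or is $C^1$ there and satisfies $u=(\kappa+o(1))t^\beta$ and $tu'=(\kappa\beta+o(1))t^\beta$ for some $\kappa\ne0$ and rational $\beta$.
- **(D3)** A definable planar set splits into finitely many cells on which given definable functions are $C^1$ and have constant sign. If the set is bounded, its part over a small interval $(0,\bar\tau)$ consists of graphs of definable functions and open bands between such graphs.

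By (D2), $tu'=O(u)$ always holds, and $tu'\to0$ if $u$ is bounded. Along a definable curve $z(t)$ in $\mathcal G$ the active set is constant for small $t$, so $z'$ is orthogonal to $N_{\mathcal G}(z)$.

**Definition 2.1** *A pair $(z,\eta)$ is a $K$-approximate KKT pair of $\mathcal N(\tau)$ if $z\in\mathcal G$, $\|z\|\le K$, $\eta\ge0$, and, for all $i$,*
$$h_i(z)\le K\tau,\qquad\eta_i|h_i(z)-\tau|\le K\tau,\qquad\operatorname{dist}\Big(-\nabla f(z)-\sum_l\eta_l\nabla h_l(z),\,N_{\mathcal G}(z)\Big)\le K\tau.$$

**Lemma 2.2** *For each $K$ there are finitely many bounded definable functions $F_l$ such that, for small $\tau$, every $K$-approximate KKT pair satisfies, for some $l$,*
$$f(z)=F_l(\tau)+O(\tau),\qquad\|\eta\|_1=-F_l'(\tau)+O(1).\tag{2.1}$$
*The constants do not depend on the pair.*

*Proof.* Put $u_i=h_i(z)-\tau$. Let $\mathcal A$ be the set of points $(\tau,f(z))$ given by such pairs with $0<\tau<1$. For $(\tau,\zeta)\in\mathcal A$, select definably a pair with $f(z)=\zeta$. By (D3), decompose $\mathcal A$ so that on each band $z$ is $C^1$, the active set is constant, and $u_i$, $\partial_\zeta u_i$ and the coordinates of $\partial_\zeta z$ have constant signs. On a band,
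$$1=\nabla f(z)^\top\partial_\zeta z\le K\tau\|\partial_\zeta z\|_1+K\tau\sum_{i:\,u_i\ne0}\big|\partial_\zeta\log|u_i|\big|.$$

Integrate in $\zeta$ over the middle third of the band. By monotonicity, only the values at the two endpoints matter. There $z$ is bounded, and $\log|u_i|=O(\log(1/\tau))$ by (D2). The width of the band is therefore $O(\tau\log(1/\tau))$, and hence $O(\tau)$ by (D2). Taking as $F_l$ the graphs and the lower edges of the bands gives the first estimate.

Fix $l$ and the constant in that estimate. Suppose that the second estimate fails among the pairs satisfying the first. By (D1) and (D2), there is a definable curve of these pairs, parametrized by $\tau$, on which $|\,\|\eta\|_1+F_l'\,|\to\infty$. On this curve $\tau z'\to0$ and $\eta_iu_i'=O(\eta_i|u_i|/\tau)=O(1)$. Consequently
$$F_l'+O(1)=\frac{d}{d\tau}f(z)=-\sum_i\eta_i(1+u_i')+O(\tau\|z'\|)=-\|\eta\|_1+O(1),$$
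a contradiction. ■

**Theorem 2.3** *Let $\tau_j=\tau_0\delta^j$ with $0<\delta<1$. Let $(z^j,\eta^j)$ be $K$-approximate KKT pairs of $\mathcal N(\tau_j)$ such that*
$$f(z^{j+1})\le f(z^j)+(1-\delta+o(1))\,\tau_j\|\eta^j\|_1+O(\tau_j).\tag{2.2}$$
*Then $\{\eta^j\}$ is bounded, $f(z^j)=f^*+O(\tau_j)$ for some $f^*$, and every limit point of $\{z^j\}$ is strongly stationary.*

*Proof.* Apply (D2) to $F_l-F_l(0+)$. By Lemma 2.2, each pair with large $j$ can be assigned one of finitely many *profiles* $P_j$, which are of two kinds.

- A *regular* profile is a constant $\bar f$. Here $f(z^j)=\bar f+O(\tau_j)$ and $\|\eta^j\|_1=O(1)$.
- A *singular* profile is a function $\bar f-\kappa\tau^\beta$ with $0<\beta<1$. Here
$$f(z^j)=\bar f-(\kappa+o(1))\tau_j^\beta,\qquad\tau_j\|\eta^j\|_1=(\beta\kappa+o(1))\tau_j^\beta.$$
The second relation forces $\kappa>0$ if the profile occurs infinitely often.

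The profiles are totally ordered by their values at small $\tau$. Consider a transition $(P_j,P_{j+1})=(P,\tilde P)$ that occurs infinitely often.

If $P$ is regular, (2.2) gives $f(z^{j+1})\le\bar f+O(\tau_j)$. Hence $\tilde P(0)\le\bar f$, and so $\tilde P\le P$.

If $P$ is singular, (2.2) gives
$$f(z^{j+1})\le\bar f-(\kappa+o(1))\big(1-\beta(1-\delta)\big)\tau_j^\beta.$$
If we had $\tilde P\ge P$, we would also have $f(z^{j+1})\ge\bar f-(\kappa+o(1))\delta^\beta\tau_j^\beta$. This is impossible, because $\delta^\beta<1-\beta(1-\delta)$ by strict concavity. Hence $\tilde P<P$.

Thus $P_j$ is eventually nonincreasing, and it decreases strictly after every singular term. As there are finitely many profiles, $P_j$ is eventually constant and regular. Strong stationarity follows by taking limits, since $N_{\mathcal G}$ has a closed graph. ■

Inequality (2.2) says that tightening the relaxation costs no more than the multipliers predict to first order. Staying on a singular profile would cost strictly more.

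## 3. The algorithms

Both algorithms use the model $\psi_k(d)=\nabla f(z^k)^\top d+\frac12d^\top H_kd$. We omit termination tests. The first is Algorithm 3.3 of [13], with an arbitrary nonincreasing positive sequence $\tau_k\to0$. Write $V_k=V(z^k,\tau_k)$ and $\ell_i^k(d)=h_i(z^k)+\nabla h_i(z^k)^\top d$.

**Algorithm 3.1** (*prescribed relaxation parameters*)

*Step 1.* Choose $z^0\in\mathcal G$, $\rho_0>0$ and $\sigma\in(0,\frac12)$. Set $k=0$.

*Step 2.* Minimize $\sum_i(\ell_i^k(d)-\tau_k)_+$ subject to $z^k+d\in\mathcal G$. Let $v_i^k$ be the summands at a solution. Let $d^k$ solve
$$\min\psi_k(d)\quad\text{s.t.}\quad z^k+d\in\mathcal G,\quad\ell_i^k(d)\le\tau_k+v_i^k\quad(i=1,\dots,m),\tag{3.1}$$
with multipliers $\eta^k$ for the last constraints.

*Step 3.* Put $R_k=V_k-\|v^k\|_1$. If $\psi_k(d^k)\le\rho_kR_k$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{2\rho_k,\psi_k(d^k)/R_k\}$.

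*Step 4.* Put $\Delta_k=\nabla f(z^k)^\top d^k-\rho_{k+1}R_k$. Backtrack from $1$ by a fixed factor to find $\alpha_k$ such that the move to $z^{k+1}=z^k+\alpha_kd^k$ changes $f+\rho_{k+1}V(\cdot,\tau_k)$ by at most $\sigma\alpha_k\Delta_k$. Increase $k$ and return to Step 2.

The second algorithm linearizes at an *anchor* on the hyperbola. Given $z\in\mathcal G$ and $\tau$, put $\omega_i=\max\{y_i,w_i,\sqrt\tau\}$ and
$$(\hat y_i,\hat w_i)=\begin{cases}(\tau/\omega_i,\ \omega_i),&y_i\le w_i,\\(\omega_i,\ \tau/\omega_i),&y_i>w_i.\end{cases}$$

**Algorithm 3.2** (*tangent linearization with a step test*)

*Step 1.* Choose $z^0\in\mathcal G$, $\tau_0>0$ and $\delta\in(0,1)$. Set $k=0$.

*Step 2.* With the anchors of $(z^k,\tau_k)$, let $d^k$ solve
$$\min\psi_k(d)\quad\text{s.t.}\quad p=z^k+d\in\mathcal G,\quad\hat w_ip_{y,i}+\hat y_ip_{w,i}\le2\tau_k\quad(i=1,\dots,m),\tag{3.2}$$
with multipliers $\eta^k$ for the last constraints. The matrix $H_k$ is chosen so that
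$$f(z^k+d^k)\le f(z^k)+\psi_k(d^k).\tag{3.3}$$

*Step 3.* Set $z^{k+1}=z^k+d^k$. Set $\tau_{k+1}=\delta\tau_k$ if $\|d^k\|\le\tau_k$, and $\tau_{k+1}=\tau_k$ otherwise. If (3.2) is infeasible, instead take any feasible point of $\mathcal N(\tau_k)$ as $z^{k+1}$ and keep $\tau_{k+1}=\tau_k$. Increase $k$ and return to Step 2.

Three comments are in order.

- Condition (3.3) holds if $H_k\succeq LI$, where $L$ is a Lipschitz constant of $\nabla f$ on the region concerned. It can be enforced by doubling $H_k$.
- By the arithmetic-geometric mean inequality, every $p$ in (3.2) is feasible for $\mathcal N(\tau_k)$.
- If $h_i(z^k)\le\tau_k$, then $y_i^k\le\hat y_i$ and $w_i^k\le\hat w_i$. Hence $d=0$ is feasible in (3.2) except possibly at the first iteration with a given $\tau$. Under the hypotheses of Theorem 5.4, (3.2) is infeasible only finitely often.

## 4. Stationary properties of a step

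One definition covers the subproblems of both algorithms. Given $\hat y,\hat w\ge0$, define the vectors $g_i$ by $g_i^\top z=\hat w_iy_i+\hat y_iw_i$.

**Definition 4.1** *A $K$-step is a tuple $(\tau,s,p,\eta,\hat y,\hat w)$ with $\tau>0$, $s\ge0$, $p\in\mathcal G$, $\|p\|\le K$ and $\eta,\hat y,\hat w\ge0$, such that*
$$\operatorname{dist}\Big(-\nabla f(p)-\sum_i\eta_ig_i,\,N_{\mathcal G}(p)\Big)\le Ks,$$
*and such that, whenever $\eta_i>0$,*
$$\hat y_i\hat w_i\le2\tau,\qquad g_i^\top p=\tau+\hat y_i\hat w_i,\qquad|p_{y,i}-\hat y_i|+|p_{w,i}-\hat w_i|\le Ks.$$

**Proposition 4.2** *If a sequence of $K$-steps has $s\to0$, $\|\eta\|_1\le\Lambda$ and $p\to\bar z$ with $\bar z$ feasible, then $\bar z$ is strongly stationary with a multiplier of $\ell_1$ norm at most $\Lambda$.*

*Proof.* We have $\eta_i(g_i-\nabla h_i(p))\to0$, and $N_{\mathcal G}$ has a closed graph. ■

The next result is a Łojasiewicz inequality in which $\tau$ varies. It says that a step with large multipliers is long unless its objective value is far below $f^*$ relative to $\tau$.

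**Proposition 4.3** *Let $K>0$, $\Lambda\ge0$ and $f^*\in\mathbb R$, and put $Q=f(p)-f^*+\Lambda\tau$. There are $\theta\in(0,1)$ and $Q_0>0$ such that every $K$-step with*
$$\|\eta\|_1\ge3\Lambda,\qquad\tau/2\le Q\le Q_0$$
*satisfies $s\ge Q^\theta$.*

*Proof.* Let $\mu(t)$ be the infimum of $s$ over the $K$-steps with $\|\eta\|_1\ge3\Lambda$ and $Q=t\ge\tau/2$, truncated at $1$. If the assertion fails, (D2) gives $\mu(t)=O(t)$. By (D1), there is a definable curve of such steps with $Q=t$ and $s=O(t)$.

On this curve $\tau\le2t$, so $t\tau'=(\beta+o(1))\tau$ with $\beta>0$. Also $tp'\to0$. Differentiating $Q=t$ gives
$$t=\Lambda t\tau'-\sum_i\eta_iT_i+o(t),\qquad T_i=t\,g_i^\top p'.\tag{4.1}$$
We claim that, for small $t$ and each $i$ with $\eta_i>0$,
$$T_i\ge0,\qquad\text{and}\qquad T_i\ge t\tau'/3\ \text{ if }s^2=o(\tau).\tag{4.2}$$

Write $(Y,W)=(p_{y,i},p_{w,i})$ and drop the index $i$. By symmetry we may assume $Y\le W$. Then $T=\hat w\,tY'+\hat y\,tW'$, and
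$$YW=\tau+(Y-\hat y)(W-\hat w)=\tau+O(s^2).$$
In particular $Y\to0$. There are two cases.

*Case (i): $W$ has a positive limit.* Then $\hat w$ has the same limit, so $\hat y=O(\tau)$ and $\hat wY=\tau+\hat y(\hat w-W)=(1+o(1))\tau$. Thus $Y$ has the same leading exponent as $\tau$. Since $tW'\to0$, we obtain $T=(\beta+o(1))\tau$.

*Case (ii): $W\to0$.* Then $Y',W'\ge0$ by (D2), so $T\ge\hat w\,tY'\ge0$. Suppose also that $s^2=o(\tau)$. Then $YW=(1+o(1))\tau$ and $W\ge(1-o(1))\sqrt\tau$, so $\hat w=(1+o(1))W$. Moreover $Y=O(\sqrt\tau)$, so the leading exponent of $Y$ is at least $\beta/2$. Hence $T\ge(\beta/2-o(1))\tau$.

This proves (4.2). If $s^2=o(\tau)$, then (4.1) gives $t\le(\Lambda-\|\eta\|_1/3)t\tau'+o(t)\le o(t)$. Otherwise $\tau=O(s^2)=O(t^2)$ by (D2), and (4.1) again gives $t\le o(t)$. Both are impossible. ■

## 5. Global convergence

The following assumption is in force in this section.

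**Assumption 5.1** *The algorithm generates a bounded infinite sequence $\{z^k\}$, and $\gamma_2I\preceq H_k\preceq\gamma_1I$ for constants $\gamma_1\ge\gamma_2>0$.*

**Theorem 5.2** *In Algorithm 3.1, suppose that $\rho=\sup_k\rho_k<\infty$ and that some limit point of $\{z^k\}$ is feasible. Then all limit points are feasible, and the following hold.*

*(i) If $\sum_k\tau_k=\infty$, at least one limit point is strongly stationary.*

*(ii) If $k^a\tau_k$ is bounded above and away from zero for some $a\in(0,1]$, every limit point is strongly stationary.*

*In both cases the multiplier can be chosen with $\|\eta\|_1\le3(m\rho+1)$.*

*Proof.* We consider only large $k$, so that $\rho_k=\rho$.

*Descent.* Step 3 gives $\psi_k(d^k)\le\rho R_k$. Hence $\{d^k\}$ is bounded and $s_k^2:=-\Delta_k\ge\frac12\gamma_2\|d^k\|^2$. Since the $h_i$ are bilinear,
$$V(z^k+\alpha d^k,\tau_k)\le(1-\alpha)V_k+\alpha\|v^k\|_1+\tfrac12\alpha^2\|d^k\|^2\qquad(0\le\alpha\le1).\tag{5.1}$$
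The merit function therefore changes by at most $\alpha\Delta_k+O(\alpha^2\|d^k\|^2)$, and so $\alpha_k\ge\bar\alpha$ for some $\bar\alpha>0$.

Put $E_k=f(z^k)+\rho V_k+m\rho\tau_k$. Since $V(z,\tau)+m\tau=\sum_i\max\{h_i(z),\tau\}$ is nondecreasing in $\tau$, the sequence $E_k$ is nonincreasing. Let $f^*$ be its limit and put $e_k=E_k-f^*$. Then
$$e_k-e_{k+1}\ge\sigma\bar\alpha s_k^2.\tag{5.2}$$
In particular $s_k\to0$ and $d^k\to0$.

*Feasibility.* If $\bar z$ is feasible and $z^k$ is close enough to it, then
$$\ell_i^k(\bar z-z^k)=-(y_i^k-\bar y_i)(w_i^k-\bar w_i)\le\tfrac12h_i(z^k).$$
By compactness, there is $\varepsilon>0$ such that $V_k\le\varepsilon$ and $\tau_k\le\varepsilon$ imply
$$\|v^k\|_1\le\sum_i\big(\tfrac12h_i(z^k)-\tau_k\big)_+\le\tfrac12V_k.\tag{5.3}$$
In that case (5.1) gives
$$V_{k+1}\le(1-\tfrac12\bar\alpha)V_k+\tfrac12\|d^k\|^2+m(\tau_k-\tau_{k+1}).$$
Some limit point is feasible and the last two terms tend to zero, so $V_k\le\varepsilon$ for all large $k$. Summation yields
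$$\sum_{k\ge J}V_k=O(V_J+e_J+\tau_J).\tag{5.4}$$
Thus $\sum V_k<\infty$, and all limit points are feasible.

*Proof of (i).* Put $\Lambda=m\rho+1$ and divide the large indices into three classes:
$$\mathcal B=\{k:V_k>\tau_k\},\quad\mathcal L=\{k\notin\mathcal B:\|\eta^k\|_1\ge3\Lambda\},\quad\mathcal M=\{k\notin\mathcal B:\|\eta^k\|_1<3\Lambda\}.$$
By (5.4), $\sum_{\mathcal B}\tau_k<\infty$.

For $k\notin\mathcal B$ we have $h_i(z^k)\le2\tau_k$, so $v^k=0$ by (5.3). Put $p^k=z^k+d^k$. The KKT conditions of (3.1) show that $(\tau_k,s_k,p^k,\eta^k,y^k,w^k)$ is a $K$-step for a fixed $K$. Taylor's formula gives
$$f(p^k)-f^*+m\rho\tau_k=e_k+\Delta_k+O(\|d^k\|^2)=e_k+O(s_k^2).\tag{5.5}$$

For $k\in\mathcal L$, the quantity $Q$ of Proposition 4.3 is therefore $e_k+\tau_k+O(s_k^2)$. Either the error term exceeds $(e_k+\tau_k)/2$ in absolute value, or $Q\ge(e_k+\tau_k)/2$ and the proposition applies. In both cases
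$$s_k\ge\kappa(e_k+\tau_k)^\theta,\tag{5.6}$$
with fixed $\kappa>0$ and $\theta\in[\frac12,1)$. Now (5.2) and concavity give
$$\kappa\sigma\bar\alpha\,s_k\le\frac{e_k-e_{k+1}}{e_k^\theta}\le\frac{e_k^{1-\theta}-e_{k+1}^{1-\theta}}{1-\theta}.$$
Hence $\sum_{\mathcal L}s_k<\infty$. It follows that $\sum_{\mathcal L}\|d^k\|<\infty$ and, by (5.6), that $\sum_{\mathcal L}\tau_k<\infty$.

Since $\sum\tau_k=\infty$, the class $\mathcal M$ is infinite. By Proposition 4.2, all limit points of $\{z^k:k\in\mathcal M\}$ are strongly stationary, with the stated bound.

*Proof of (ii).* It suffices to show that $\sum_{\mathcal B}\|d^k\|<\infty$. Then the distance from $z^k$ to the next iterate with index in $\mathcal M$ tends to zero.

Apply Proposition 4.3 with $0$ in place of $\Lambda$. For large $k\notin\mathcal B$, it gives $f(p^k)-f^*\le\max\{\tau_k/2,s_k\}$. By (5.5), there is a constant $K_1$ with
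$$e_k\le K_1(\tau_k+s_k).$$

Since $\sum_{\mathcal B}\tau_k<\infty$ and $1/k=O(\tau_k)$, only $o(J)$ indices in $[J,2J)$ belong to $\mathcal B$. Suppose that $e_{2J}>2K_1\tau_J$. Then $s_k\ge e_k/(2K_1)$ for all other indices in $[J,2J)$, and for these (5.2) gives
$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{\sigma\bar\alpha}{4K_1^2}.$$
Summing, we get $e_{2J}=O(1/J)$. So in all cases $e_J=O(\tau_J)$.

Now apply (5.4) from an index in $[J,2J)\setminus\mathcal B$. This gives $\sum_{k\ge2J}V_k=O(\tau_J)$, so $[2J,4J)$ contains only $O(1)$ indices of $\mathcal B$. For each of them, $\|d^k\|=O(\sqrt{e_k})=O(J^{-a/2})$. Summing over $J=2^j$ completes the proof. ■

We turn to Algorithm 3.2. A *stage* is the set of iterations with a given value of $\tau$. After the first iteration of a stage, $d=0$ is feasible in (3.2). Optimality of $d^k$ and (3.3) then give
$$f(z^{k+1})\le f(z^k)-\tfrac12\gamma_2\|d^k\|^2.\tag{5.7}$$
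Thus every stage is finite, $\tau_k\to0$, and all limit points are feasible.

Let $p=z^k+d^k$. If $\eta_i^k>0$, then
$$|p_{y,i}-\hat y_i|\le\|d^k\|,\qquad|p_{w,i}-\hat w_i|\le\|d^k\|.\tag{5.8}$$
To see this, assume $y_i^k\le w_i^k$. The active constraint reads $\hat w_i(p_{y,i}-\hat y_i)+\hat y_i(p_{w,i}-\hat w_i)=0$. If $\hat w_i=w_i^k$, then (5.8) follows from $\hat y_i\le\hat w_i$. Otherwise $p_{y,i}$ and $p_{w,i}$ are at most $\sqrt{\tau_k}+\|d^k\|$ and have sum $2\sqrt{\tau_k}$, and (5.8) again follows. Hence every solution of (3.2) gives a $K$-step with $s=\|d^k\|$ and a fixed $K$.

**Lemma 5.3** *Suppose that the MPEC-LICQ holds at every limit point of Algorithm 3.2. Let $k$ be the last iteration of a sufficiently late stage, and put $\tau=\tau_k$, $\eta=\eta^k$, $p=z^{k+1}$. The following hold with constants independent of the stage.*

*(i) There is $\tilde z=p+O(\tau)$ such that $(\tilde z,\eta)$ is a $K$-approximate KKT pair of $\mathcal N(\tau)$.*

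*(ii) Problem (3.2) is feasible at iteration $k+1$, and*
$$f(z^{k+2})\le f(p)+\frac{1-\delta}{1-\sqrt\tau}\,\tau\|\eta\|_1+O(\tau).$$

*Proof.* By compactness, it suffices to prove the estimates for $p$ in a small neighborhood of a limit point $\bar z$. Let $I_0=\{i:\bar y_i=\bar w_i=0\}$. For $i\notin I_0$, exchange names if necessary so that $\bar y_i=0<\bar w_i$.

By the MPEC-LICQ, each variable $y_i$ or $w_i$ that vanishes at $\bar z$ has a *coordinate direction*. This is a vector that increases the variable at unit rate and leaves unchanged the equations and all other constraints of $\mathcal G$ active at $\bar z$. It is orthogonal to $N_{\mathcal G}(p)$ if the variable is positive at $p$.

Since $\|d^k\|\le\tau$, the KKT conditions of (3.2) give
$$\nabla f(p)+\sum_i\eta_ig_i+\nu=O(\tau),\qquad\nu\in N_{\mathcal G}(p).\tag{5.9}$$
If $\eta_i>0$, the active constraint, (5.8) and $\omega_i\ge\sqrt\tau$ give
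$$p_{y,i}=(1+\epsilon_i)\hat y_i,\qquad p_{w,i}=(1-\epsilon_i)\hat w_i,\qquad|\epsilon_i|\le\sqrt\tau.\tag{5.10}$$
In particular, both numbers are positive.

For $i\notin I_0$, the number $\hat w_i$ is bounded away from zero and $\hat y_i=O(\tau)$. If also $\eta_i>0$, multiply (5.9) by the coordinate direction of $y_i$. This gives $\eta_i\hat w_i=O(1)+O(\tau)\max_{l\notin I_0}\eta_l$. Therefore
$$\eta_i=O(1)\qquad(i\notin I_0).\tag{5.11}$$

(i) Move $p$ along coordinate directions so that each pair $i\in I_0$ with $\eta_i>0$ reaches its anchor, and call the result $\tilde z$. By (5.8) and (5.10), $\tilde z=p+O(\tau)$ lies in $\mathcal G$ and has the same active set as $p$.

For the moved pairs, $h_i(\tilde z)=\tau$ and $\nabla h_i(\tilde z)=g_i$. For all pairs, $h_i(\tilde z)=O(\tau)$. For $i\notin I_0$ with $\eta_i>0$, we have $\nabla h_i(\tilde z)=g_i+O(\tau)$. The claim now follows from (5.9) and (5.11).

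(ii) We construct a feasible step $u^1+u^2$ from coordinate directions. For each $i\in I_0$ with $h_i(p)>\delta\tau$, the step $u^1$ lowers the smaller variable ($y_i$ in a tie) until the product equals $\delta\tau$. For each $i\notin I_0$, the step $u^2$ lowers $y_i$ to zero. Since $h_i(p)\le\tau$, we have $u^1=O(\sqrt\tau)$ and $u^2=O(\tau)$.

The point $p'=p+u^1+u^2$ lies in $\mathcal G$. For $i\in I_0$, its $i$-th pair is componentwise at most the new anchor. For $i\notin I_0$, the left side of the new constraint is $\delta\tau\,p'_{w,i}/p_{w,i}\le2\delta\tau$. So $u^1+u^2$ is feasible in (3.2) at iteration $k+1$.

The variables lowered by $u^1$ are positive at $p$, so $\nu^\top u^1=0$. For $i\notin I_0$, (5.11) gives $\eta_ig_i^\top u^1=O(\tau^{3/2})$. For $i\in I_0$ with $\eta_i>0$, (5.10) gives
$$-g_i^\top u^1\le\frac{(h_i(p)-\delta\tau)_+}{1-\sqrt\tau}\le\frac{(1-\delta)\tau}{1-\sqrt\tau}.$$
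Multiply (5.9) by $u^1$. The contribution of $u^2$ and the quadratic term of $\psi_{k+1}$ are $O(\tau)$, so
$$\psi_{k+1}(u^1+u^2)\le\frac{1-\delta}{1-\sqrt\tau}\,\tau\|\eta\|_1+O(\tau).$$
Optimality of $d^{k+1}$ and (3.3) finish the proof. ■

**Theorem 5.4** *Suppose that the MPEC-LICQ holds at every limit point of the sequence generated by Algorithm 3.2. Then every limit point is strongly stationary, and hence Bouligand stationary. Moreover, all limit points have the same objective value $f^*$, and*
$$|f(z^k)-f^*|=O(\tau_k),\qquad(y^k)^\top w^k=O(\tau_k),\qquad\tau_k=O(1/k).$$

*Proof.* By Lemma 5.3 and (5.7), the pairs $(\tilde z,\eta)$ at the ends of the late stages satisfy (2.2). By Theorem 2.3, their multipliers are bounded and their objective values are $f^*+O(\tau)$.

Lemma 5.3(ii) bounds the value after the first iteration of the next stage by $f^*+O(\tau)$. From there the values decrease to the end of that stage, where they are again $f^*+O(\tau)$. Thus $f(z^{k+1})=f^*+O(\tau_k)$ for all large $k$. The bound on $(y^k)^\top w^k$ follows from $h_i(z^{k+1})\le\tau_k$.

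By (5.7), the steps of a stage other than the first satisfy
$$\sum\|d^k\|^2=O(\tau).\tag{5.12}$$
All steps but the last have $\|d^k\|>\tau$, so the stage has $O(1/\tau)$ iterations. Summing a geometric series gives $k=O(1/\tau_k)$.

Choose $\Lambda$ so large that the multipliers at the ends of the stages satisfy $\|\eta\|_1<3\Lambda$, and that, for large $k$,
$$\tau_k\le f(z^{k+1})-f^*+\Lambda\tau_k\le2\Lambda\tau_k.$$
By Proposition 4.3, every late step with $\|\eta^k\|_1\ge3\Lambda$ has $\|d^k\|\ge\tau_k^\theta$. By (5.12), such steps, apart from the first step of the stage, have total length $O(\tau^{1-\theta})$ within a stage.

Given $k$, put $l=k$ if $k$ ends its stage. Otherwise let $l$ be the first index after $k$ with $\|\eta^l\|_1<3\Lambda$; it lies in the same stage. Then $d^l\to0$ and $z^{l+1}-z^{k+1}\to0$ as $k\to\infty$. Proposition 4.2 now applies to every limit point. ■

## 6. Examples

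We report no numerical experiments. The examples below show that the exponent $1$ is sharp both in the schedule and in the step test.

Consider (1.2) with $H_k=\operatorname{diag}(\frac12,1,\frac12)$. Since $d_x=d_w$, the model is
$$\psi(d)=(y-1)d_y+w^rd_w+\tfrac12(d_y^2+d_w^2).$$
In the runs below, both subproblems have the constraint $wp_y+\hat y\,d_w\le\tau$. Here $\hat y=y$ for Algorithm 3.1 and $\hat y=\tau/w$ for Algorithm 3.2. Put $\lambda=\hat y/w$ and suppose that
$$0<w\le\tfrac18,\qquad\tau\le\tfrac18w^{r+2},\qquad\lambda\le\tfrac14w^r.\tag{6.1}$$
Note that $w^{r-1}\le1/(12r)$. The KKT conditions, with multiplier $(1-p_y)/w>0$, give the solution
$$d_w=-\xi,\qquad\xi=\frac{w^r+\lambda(1-\tau/w)}{1+\lambda^2}\in[\tfrac12w^r,2w^r],\qquad p_y=\frac\tau w+\lambda\xi\in(0,w^{r+1}].\tag{6.2}$$

**Proposition 6.1** *Let $\tau_k=\tau_0\delta^k$ and $r=3$, or let $\tau_k=\tau_0(k+1)^{-a}$ with $a>1$ and $r$ so large that $1+3/(r-1)\le a$. Let $\tau_0$ be sufficiently small. From every $z^0\in\mathcal G$ with $\frac1{16}<w^0<\frac18$ and $y^0w^0<\tau_0$, Algorithm 3.1 takes full steps, never changes $\rho$, and converges to the origin of (1.2), which is not Bouligand stationary.*

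*Proof.* We write $w_k$ for the $k$-th value of $w$. Put $W_k=\frac1{16}(k+1)^{-1/(r-1)}$. For small $\tau_0$ and all $k$,
$$\tau_k\le\tfrac18W_k^{r+2},\qquad\tau_k-\tau_{k+1}\le\tfrac1{16}W_{k+1}^{2r+1}.$$
We prove by induction that
$$0<w_k\le\tfrac18,\qquad w_k^{1-r}\le(k+1)w_0^{1-r},\qquad V_k\le\tfrac18w_k^{2r+1}.$$
These inequalities imply $w_k\ge W_k$ and $y_kw_k\le\tau_k+V_k\le\frac14w_k^{r+2}$, and hence (6.1). We drop the index $k$.

The direction $d_w=-w^r$, $d_y=-V/w$ satisfies the linearized constraint, so $v=0$. Its model value is at most
$$V/w+V^2/(2w^2)-\tfrac12w^{2r}<0.$$
The solution $d$ therefore has $\psi(d)<0$, and $\rho$ is unchanged.

It follows that $\nabla f^\top d\le-\xi^2/2$. Also $|d_y|\le w^{r+1}\le\xi/4$ and $rw^{r-1}\le\frac1{12}$. Hence
$$f(z+d)-f(z)\le\nabla f^\top d+\tfrac1{32}\xi^2+\tfrac1{24}\xi^2\le\tfrac12\nabla f^\top d.$$
Since $h(z+d)-\tau=-\xi d_y$ and $d_y\ge-V/w$, we also have $V(z+d,\tau)\le2w^{r-1}V\le V/4$. The full step is thus accepted.

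Now $w(1-2w^{r-1})\le w_{k+1}<w$. Bernoulli's inequality gives
$$w_{k+1}^{1-r}\le w^{1-r}+4(r-1)\le w^{1-r}+w_0^{1-r},\qquad w_{k+1}^{2r+1}\ge\tfrac12w^{2r+1}.$$
Consequently
$$V_{k+1}\le\tfrac1{32}w^{2r+1}+\tfrac1{16}w_{k+1}^{2r+1}\le\tfrac18w_{k+1}^{2r+1},$$
which completes the induction. Finally, $w_{k+1}\le w_k-\frac12w_k^r$ and (6.2) show that $z^k\to0$. ■

The smallness of $\tau_0$ is no restriction, because the algorithm is invariant under the scaling $z\mapsto tz$, $\tau\mapsto t^2\tau$, $f\mapsto t^2f(\cdot/t)$. The example also locates the gap in the proof of [13, Theorem 5.5]. Although $d^k\to0$, the subproblem at the limit has the solution $d_y=1$.

**Proposition 6.2** *Let $0<\theta<1$, and replace the test in Algorithm 3.2 by $\|d^k\|\le\tau_k^\theta$. If $r/\theta>r+2$, $w_0>0$ is sufficiently small, and $y_0w_0\le\tau_0\le\frac18w_0^{r+2}$, then the iterates converge to the origin of (1.2).*

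*Proof.* Suppose that $\tau_k\le\frac18w_k^{r+2}$ and $y_k\le2w_k^{r+1}$. Then the anchor is $(\tau_k/w_k,w_k)$, and (6.1), (6.2) and (3.3) hold. In particular $\|d^k\|\le3w_k^r$ and $w_{k+1}\ge w_k(1-2w_k^{r-1})$.

If the test is passed, then $\tau_{k+1}=\delta\tau_k$. If it is not, then $\tau_{k+1}<(3w_k^r)^{1/\theta}$. For small $w_0$, both cases give $\tau_{k+1}\le\frac18w_{k+1}^{r+2}$, and (6.2) gives $y_{k+1}\le2w_{k+1}^{r+1}$. So (6.2) holds at every iteration, and $z^k\to0$. ■

Waiting alone does not suffice for Theorem 5.4. Replace the objective in (1.2) by $\frac12(y-1)^2+\frac12(x-1)^2$, keep $H_k$, and start with $y=w$. By symmetry, the iterates of Algorithm 3.1 stay on the diagonal, however $\tau_k$ is chosen. The only feasible point on the diagonal is the origin, a local maximizer. The anchors break this symmetry when $\tau$ is reduced.

Some constraint qualification is needed in Theorem 5.4, since an MPCC can have a minimizer but no strongly stationary point [16]. We do not know whether Theorem 5.2(ii) holds for every nonsummable schedule, or whether analyticity can be weakened to smoothness.
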